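\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mse}{\mathsf{mse}}
\newcommand{\E}{\mathbb{E}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact trade-off between memory and measurements in online compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many Gaussian measurements are needed to recover a sparse signal when the data arrive as a stream and only $M$ bits can be kept.
The signal has length $N$ and $k=N^{\theta+o(1)}$ nonzero entries of equal magnitude.
For log-concave measurement models, which include standard and 1-bit compressed sensing, we find the recovery threshold with its exact constant at every polynomial memory size $M\ge N^{1+o(1)}$, for one pass and for many.
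Above the threshold the error vanishes. Below it no algorithm improves on the zero estimate, whatever its running time.
For linear measurements with vanishing noise, the threshold equals the $\ell_1$ value $2k\ln(N/k)$ up to $M=k^2$, and then falls as $2k\ln(Nk/M)$.
For noisy or 1-bit measurements a second pass lowers the threshold at intermediate memory sizes, and further passes within the same total budget do not.
\end{abstract}
\maketitle

A device that receives more data than it can store must decide what to forget.
Whatever it forgets has to be made up by further measurements, so memory and measurements are two resources with a rate of exchange between them.

Compressed sensing (CS) is a natural place to ask for this rate.
When a signal of length $N$ has $k\ll N$ nonzero entries, $\ell_1$ minimization recovers it from about $2k\ln(N/k)$ Gaussian measurements \cite{DT}.
At low noise, exhaustive search over the stored data needs far fewer \cite{SC}, and its error drops abruptly at its own threshold \cite{RXZ,LBM}.
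The range between the two thresholds is believed to be computationally hard.
The evidence concerns particular families of algorithms, such as local search, low-degree polynomials and first order methods \cite{GZ,FP,CMW}.

Rossi, Kabashima and Inoue \cite{RKI} studied {\em online CS}, in which each measurement is used once and thrown away.
They derived a mean field algorithm that keeps $O(N)$ numbers and found that, without noise, it falls short of offline inference.
They suggested that gaps of this kind may be fundamental consequences of limited resources.
Manoel {\em et al.} \cite{MKTZ} interpolated between the online and offline settings with mini-batches, for procedures that carry only marginals from one batch to the next.
Neither work bounds what an arbitrary algorithm could do with the same memory.

Bounds for arbitrary algorithms have a separate history.
Steinhardt and Duchi \cite{SD} showed that sparse regression with $M$ bits needs on the order of $kN/M$ samples, which is informative for $M\lesssim N$.
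Methods that reach superlinear memory were developed for discrete problems \cite{Raz,LTWY} and for dense regression \cite{SSV,OAI}, and trade-offs are known for detecting several planted structures \cite{GHPS}.
These results determine orders of magnitude.
In sparse recovery with $M\ge N$ and fixed noise, the whole effect of memory lies in the constant in front of $k\ln N$.

In this letter we compute that constant, and the answer has a simple form.
At first, a bounded-memory algorithm can extract from each measurement only the information that the mean field approximation retains.
This lasts until the support has been confined to about $M/k$ candidates.
From then on the relevant part of the data fits in memory, and each measurement yields its full mutual information.
To our knowledge this is the first exact memory--measurement trade-off for sparse recovery.
It also proves, without complexity assumptions, that the conjectured computational threshold cannot be crossed with $k^2$ bits.

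\paragraph{Problem setup.}
Let $k=N^{\theta+o(1)}$ with $0<\theta<1$.
A {\em pattern} is a vector $d\in\{0,\pm k^{-1/2}\}^N$.
Its size $|d|$ is the number of its nonzero entries, so $\|d\|^2=|d|/k$.
We write $c\subset d$ if $d$ agrees with $c$ on the support of $c$.
A {\em signal} is a pattern of size $k$.
The unknown signal $x^0$ is drawn from a prior $\pi$ under which the support is uniform and the signs have any law. Hence
\begin{equation}
\pi(x\supset d)\le (k/N)^{|d|}. \label{prior}
\end{equation}
There are $n=\lfloor\alpha k\ln N\rfloor$ measurements $(\Phi^t,y^t)$, independent given $x^0$.
Here $\Phi^t\sim\mathcal N(0,I_N)$, and the real or discrete output $y^t$ is drawn from $P(y|u)$ at $u=\Phi^t\cdot x^0$.
For a single measurement $u$ is standard normal.
Let $P(y)$ be the marginal of $y$, and put
\[
\ell(y,u)=\frac{P(y|u)}{P(y)},\qquad g(y)=\E[u|y],\qquad J=\E\, g(y)^2,\qquad C=\E\ln\ell(y,u),\qquad \Lambda=\E\,\ell(y,u).
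\]
Thus $C$ is the mutual information between $u$ and $y$. We treat two kinds of model.
\begin{itemize}
\item[(A)] $P(y|u)$ does not depend on $N$, is log-concave in $u$ for every $y$, and has $J>0$ and $\Lambda<\infty$.
\item[(B)] $y$ equals $u$ plus Gaussian noise of variance $\sigma^2$, where $\sigma\to0$ and $\ln(1/\sigma)\le N^{o(1)}$. Here $\Lambda=1+\sigma^{-2}$, and we give $J$ and $C$ their limiting values $1$ and $\infty$.
\end{itemize}
Model (B) describes noiseless measurements read to $N^{o(1)}$ digits.
Some limit on precision is necessary, because one exact real measurement already singles out a member of a finite set.

An algorithm reads the measurements in order, $p$ times, and keeps $M$ bits between consecutive measurements.
Its updates are arbitrary measurable maps, which may be random and may depend on time.
Its estimate $\hat x$ is a function of the final state.
The error is $\mse=\E\|\hat x-x^0\|^2$, so the estimate $\hat x=0$ has $\mse=1$.

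\begin{theorem}
Assume (A) or (B). Fix $\mu\ge1$ and $\alpha>0$, and let
\begin{equation}
\lambda=\min\{1,\max\{\theta,\mu-\theta\}\},\qquad
\alpha_1=\frac{2(1-\lambda)}{J}+\frac{\lambda-\theta}{C},\qquad
\alpha_2=\max\Big\{\frac{2(1-\lambda)}{J},\ \frac{1-\theta}{C}\Big\}. \label{main}
\end{equation}
\begin{enumerate}
\item If $\alpha>\alpha_1$, some one-pass algorithm with $M\le N^{\mu+o(1)}$ has $\mse\to0$.
If $\alpha<\alpha_1$, every such algorithm has $\mse\ge1-o(1)$.
\item If $\alpha>\alpha_2$, some two-pass algorithm with $M\le N^{\mu+o(1)}$ has $\mse\to0$.
If $\alpha<\alpha_2$, every algorithm with any number $p$ of passes and $pM\le N^{\mu+o(1)}$ has $\mse\ge1-o(1)$.
\end{enumerate}
\end{theorem}

The quantity $N^\lambda$ is the number of columns of the measurement matrix that fit in memory, clipped to the range from $k$ to $N$.
At $\lambda=1$ both thresholds reduce to the offline value $(1-\theta)/C$, in agreement with \cite{SC,RXZ,LBM}.
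Below, ``w.h.p.'' means with probability tending to one, and inequalities are claimed for large $N$.

\paragraph{Partial likelihoods.}
Let $Q$ be the null law, under which each $y^t$ is drawn from $P(y)$ independently of $\Phi^t$.
With $\mathcal Dz$ the standard Gaussian measure, define $\ell_1=\ell$ and, for $0\le\beta<1$,
\[
\ell_\beta(y,w)=\int\mathcal Dz\,\ell\big(y,w+\sqrt{1-\beta}\,z\big),\qquad \gamma_\beta(y,w)=\partial_w\ln\ell_\beta(y,w).
\]
For a set of measurements and a pattern $d$, put
\[
L(d)=\prod_t\ell_{\|d\|^2}(y^t,\Phi^t\cdot d).
\]
If $d\subset x^0$, this is the density with respect to $Q$ of the outputs together with the columns in the support of $d$.
If $c\subset d$, averaging $L(d)$ over independent Gaussian columns in the support of $d-c$ gives $L(c)$.

For a fixed $c\subset x^0$ with $\|c\|^2=\beta$, the pair $(w,u)=(\Phi\cdot c,\Phi\cdot x^0)$ is distributed as a Brownian motion at times $\beta$ and $1$.
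Under this law, set $I(\beta)=\E\ln\ell_\beta(y,w)$ and $F(\beta)=\E\gamma_\beta(y,w)^2$.
The function $F$ is the right-hand side of the differential equation that governs the online algorithm of \cite{RKI}.
In model (B), $F(\beta)=1/(1-\beta+\sigma^2)$.

\begin{lemma}\label{one}
Consider any fixed $P(y|u)$ with $\Lambda<\infty$, log-concave or not.

(a) We have $\gamma_\beta=\E[u-w|y,w]/(1-\beta)$.
The function $F$ is nondecreasing with $F(0+)=J$, and $I(\beta)=\frac12\int_0^\beta F$ tends to $C$ as $\beta\to1$.
In particular, $I(\beta)\le\beta F(\beta)/2$, $I(\beta)\le\beta C$ and $C\ge J/2$.

(b) The subexponential norm of $\ln\ell_\beta$ is bounded in terms of $\Lambda$.
For $\beta\le1/2$ and $\|v\|\le1$, the subexponential norms of $\ln\ell_\beta$, $\gamma_\beta^2$ and $\gamma_\beta\,\Phi\cdot v$ are bounded by an absolute constant.
\end{lemma}

\begin{proof}
Part (a) collects standard properties of the F\"ollmer drift \cite{Lehec}.
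The formula for $\gamma_\beta$ follows by differentiating the Gaussian kernel.
Given $y$, the Brownian path $w_\beta$ is a mixture of bridges ending at $u$.
Its drift is therefore $\gamma_\beta(y,w_\beta)$, and this drift is a continuous martingale with second moment at most $1/(1-\beta)$.
This gives the claims about $F$.
It\^o's formula gives $d\ln\ell_\beta=\gamma_\beta\,dw_\beta-\gamma_\beta^2\,d\beta/2$, so $I'=F/2$.
Under $Q$, $\ell_\beta(y,w_\beta)$ is a martingale that converges to $\ell$ in $L^2$, so $I(\beta)\to C$.

For (b), note that $\E\ell_\beta^{-1}\le1$ and $\E\ell_\beta=\E_Q\ell_\beta^2\le\min\{\Lambda,1/(1-\beta)\}$.
Both bounds in the minimum follow from Jensen's inequality, the second being the value for $y=u$.
Finally, $\gamma_\beta$ is a conditional expectation of a Gaussian of variance $1/(1-\beta)$, and so is sub-Gaussian.
\end{proof}

By Bernstein's inequality, a sum of at most $n$ independent terms of this kind is within $\delta n$ of its mean except with probability $e^{-\Omega(n)}$.
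Since $k=o(n)$, this holds w.h.p.\ for $e^{O(k)}$ such sums at once.
In particular, for a fixed model and any $\delta>0$, w.h.p.
\begin{equation}
\big|\ln L(c)-nI(\|c\|^2)\big|\le\delta n\qquad\text{for all }c\subset x^0. \label{conc}
\end{equation}

\paragraph{Online algorithm.}
We first prove the positive halves of the theorem.
Model (B) reduces to (A) by adding noise to bring $\sigma$ up to a small constant.
The algorithm combines two familiar devices, correlation screening \cite{FL,FP} and maximum likelihood decoding \cite{SC}.
Numbers are stored with $O(\ln N)$ bits, and the output is $0$ if a stated size bound is exceeded.

{\bf Screening.}
Take $n_s=\lfloor\alpha_sk\ln N\rfloor$ measurements, where $\alpha_sJ/2>1-\lambda$, and accumulate
\[
h=\sum_t g(y^t)\Phi^t .
\]
This is the field update of \cite{RKI} with the posterior moments held at their initial values for a symmetric prior.
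Choose $\xi$ with $1-\lambda<\xi<\alpha_sJ/2$, and keep the list $T=\{i:h_i^2\ge2\xi n_sJ\ln N\}$.

Given the outputs, each $h_i$ off the support is centered Gaussian, with variance $(1+o(1))n_sJ$ w.h.p.
On the support, $h_i\,\mathrm{sign}(x_i^0)/\sqrt{n_sJ}$ has mean $(1+o(1))\sqrt{\alpha_sJ\ln N}$ and bounded variance.
Hence w.h.p.\ all but $o(k)$ indices of the support lie in $T$ and have the correct sign of $h_i$, and $T$ contains at most $N^{1-\xi+o(1)}$ other indices.
If $\lambda=\theta$, the latter number is $o(k)$.
Placing $\mathrm{sign}(h_i)/\sqrt k$ on $T$ then gives $\mse\to0$ with $O(N\ln N)$ bits.

{\bf Decoding.}
If $\lambda>\theta$, then $|T|\le N^\lambda$.
Store the columns in $T$ for $n_d=\lfloor\alpha_dk\ln N\rfloor$ measurements, which takes $N^{\lambda+\theta+o(1)}\le N^{\mu+o(1)}$ bits.
With one pass these are new measurements, and we set $U=T$ and $\nu=\lambda$.
With two passes they are the screening measurements read again, and we set $U=\{1,\dots,N\}$ and $\nu=1$.
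In both cases $T\subset U$, $|U|\le N^\nu$, and $U$ is independent of these measurements given $x^0$.
We show that $\alpha_dC>\nu-\theta$ suffices, which gives the thresholds $\alpha_1$ and $\alpha_2$ respectively.

For this step, quantize $y$ to finitely many values and randomize it slightly, so that $\ell$ is bounded above and below by positive constants.
The loss in $C$ can be made arbitrarily small, and we keep the same notation.
Fix $\epsilon>0$ and a much smaller $\delta>0$.
Maximize $L(d)$ over patterns of size $\lceil(1-\delta)k\rceil$ supported in $T$.
At this size $\ln\ell_\beta$ is Lipschitz in $w$, so rounding is harmless.
Some candidate is contained in $x^0$, and by (\ref{conc}) it has $\ln L\ge n_d(I(1-\delta)-\delta)$.

Now let $d_0$ be any of the $3^k$ patterns supported in the support of $x^0$, with $|d_0|=qk$.
Let $c\subset x^0$ have the same support.
Since $\E[L(d_0)/L(c)]\le1$, Markov's inequality and (\ref{conc}) give $\ln L(d_0)\le n_d(qC+2\delta)$ for all $d_0$ w.h.p.
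At most $N^{(\nu-\theta)(1-q)k+o(k)}$ patterns of the candidate size in $U$ restrict to $d_0$ on the true support.
For each of them, the mean of $L(d)$ given the outputs and the true columns is $L(d_0)$.
By Markov's inequality again, w.h.p.\ every candidate with $q\le1-\epsilon$ satisfies
\[
\ln L(d)\le n_d(C+4\delta)-\epsilon(\alpha_dC-\nu+\theta)k\ln N .
\]
For small $\delta$ such a candidate cannot be the maximizer.
Placing $\mathrm{sign}(h_i)/\sqrt k$ on the support of the maximizer therefore gives $\mse=O(\epsilon)$.
Letting $\epsilon\to0$ slowly finishes the construction.

\paragraph{Mean field factor and remainder.}
For the negative halves, we split the likelihood into a mean field factor and a remainder, and show that a short record of the data can seldom exploit the remainder.
Let $c$ be a pattern with $\beta=\|c\|^2\le1/2$, called the {\em core}, and write $\gamma^t=\gamma_\beta(y^t,\Phi^t\cdot c)$.
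For a pattern $d\supset c$ and a signal $x\supset c$, define
\begin{equation}
\Gamma^c(d)=L(c)\prod_t\exp\Big(\gamma^t\,\Phi^t\cdot(d-c)-\tfrac12(\gamma^t)^2\|d-c\|^2\Big),\qquad
\Psi^c(x)=\frac{L(x)}{\Gamma^c(x)}. \label{split}
\end{equation}
Outside the core, $\Gamma^c$ has the factorized form $\prod_ie^{-ax_i^2/2+h_ix_i}$ that serves as an approximation in \cite{RKI}.
The following lemma is the only place where log-concavity is used.
We write $\Phi$ for the matrix with rows $\Phi^t$.

\begin{lemma}\label{step}
Consider at most $b$ measurements under $Q$, and signals $x_1,\dots,x_i\supset c$.
Let $v_j=(x_j-c)/\sqrt{1-\beta}$, and let $\rho<1$ be the squared norm of the projection of $v_i$ on the span of $v_1,\dots,v_{i-1}$. Then
\[
\E_Q\big[\Psi^c(x_i)\,\big|\,y,\Phi c,\Phi v_1,\dots,\Phi v_{i-1}\big]\le(1-\rho)^{-b/2}.
\]
\end{lemma}

\begin{proof}
Fix $y$ and $\Phi c$, which are independent of the vectors $\Phi v_j$.
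Let $\varphi$ be the standard Gaussian density, and consider the probability density
\[
f(\zeta)=\frac{\varphi(\zeta)}{L(c)}\prod_t\ell\big(y^t,\Phi^t\cdot c+\sqrt{1-\beta}\,\zeta_t\big).
\]
Its mean is $m=\sqrt{1-\beta}\,(\gamma^t)_t$, and $\Psi^c(x_i)=f(\zeta)/\varphi(\zeta-m)$ at $\zeta=\Phi v_i$.

A probability density equal to $\varphi$ times a log-concave function has covariance at most the identity \cite{BL}.
This applies to $f$ and to all its exponential tilts, so $\int f(\zeta)e^{a\cdot(\zeta-m)}d\zeta\le e^{\|a\|^2/2}$ for every $a$.
Conditionally, $\Phi v_i$ is Gaussian with some mean $w$ and covariance $(1-\rho)I$.
Its density is thus at most $(1-\rho)^{-b/2}\varphi(\zeta-w)$.
Whatever $w$ is,
\[
\int f(\zeta)\frac{\varphi(\zeta-w)}{\varphi(\zeta-m)}\,d\zeta=\int f(\zeta)\,e^{(w-m)\cdot(\zeta-m)-\|w-m\|^2/2}\,d\zeta\le1. \qedhere
\]
\end{proof}

From now on $pM\le N^{\mu+o(1)}$.
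Cut the stream into $K$ consecutive blocks of length at most $b$, and set
\[
K=\lceil(1+\ln\Lambda)\ln N\rceil,\qquad b=\lceil n/K\rceil,\qquad D=D_0k,\qquad B=(pM+N)K\ln^2N,
\]
where $D_0$ is a large constant chosen below.
Then $K=N^{o(1)}$, $b=N^{\theta+o(1)}$, $b(1+\ln\Lambda)=O(k)$ and $B\le N^{\mu+o(1)}$.
For a single block, write $\bar\Psi^c=\Psi^c\,\mathbf 1\{\Psi^c\le e^D\}$.

The next lemma says that a record of a block can favor a signal through the remainder only if that signal contains a piece from a small dictionary.
High moments are used in a similar way in \cite{Raz,SSV}.

\begin{lemma}\label{dict}
Fix $0<\tau\le1/2$ and let $k_0=\lfloor\tau k/32\rfloor$.
Let $E$ be an event of one block with $Q(E)\ge e^{-B}$, and let $c$ be a core.
There is a family $\mathcal P(E,c)$ of at most
\[
\Delta=N^{(\lambda-\theta)k_0+o(k)}
\]
patterns of size $k_0$, with $\Delta$ independent of $E$ and $c$, that has the following property.
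If $x\supset c$ is a signal and $x-c$ contains no member of $\mathcal P(E,c)$, then
\begin{equation}
\E_Q\big[\mathbf 1_E\,\bar\Psi^c(x)\big]\le e^{2\tau b}\,Q(E). \label{good}
\end{equation}
\end{lemma}

\begin{proof}
Call $x$ exceptional if it violates (\ref{good}), and let $v=(x-c)/\sqrt{1-\beta}$.
Say that a subspace with orthogonal projection $\Pi$ {\em captures} $x$ if $\|\Pi v\|^2>\tau$.
Put $r=\lceil2B/(\tau b)\rceil\le N^{\mu-\theta+o(1)}$.

{\em From events to subspaces.}
We claim that in any nonempty set $X$ of exceptional signals, some subspace of dimension at most $r$ captures a fraction at least $e^{-D}$.
Suppose not.
Let $G$ be the average of $\bar\Psi^c(x)$ over $X$, and expand $\E_QG^r$ using independent uniform replicas $x_1,\dots,x_r\in X$.
Integrate over $\Phi v_r,\dots,\Phi v_1$ in this order.
If the span of $v_1,\dots,v_{i-1}$ does not capture $x_i$, then by Lemma \ref{step} the $i$th factor contributes at most $(1-\tau)^{-b/2}\le e^{\tau b}$.
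Otherwise it contributes at most $e^D$.
Averaging over $x_r,\dots,x_1$ in turn gives $\E_QG^r\le(e^{\tau b}+1)^r$.
By H\"older's inequality,
\[
e^{2\tau b}<\frac{\E_Q[\mathbf 1_EG]}{Q(E)}\le Q(E)^{-1/r}(e^{\tau b}+1)\le2e^{3\tau b/2},
\]
which is false because $b\to\infty$.
This proves the claim.
There are at most $(2N)^k$ signals, so removing captured signals repeatedly shows that $e^{O(k)}$ such subspaces capture all exceptional signals.

{\em From subspaces to lists.}
Fix one of these subspaces and a signal that it captures.
The unit vector $v$ has $k'\ge k/2$ nonzero entries of equal magnitude, and $\|\Pi v\|>4\epsilon$ with $\epsilon=\sqrt\tau/4$.
We find a list $T$ of indices with $\|v_T\|\ge\epsilon$.
Such a list contains at least $\epsilon^2k'\ge k_0$ indices of the support of $v$.

The set $H=\{i:\Pi_{ii}>1/\ln^2N\}$ has at most $r\ln^2N$ elements.
If $\|v_H\|\ge\epsilon$, take $T=H$.
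Otherwise $v'=v-v_H$ has $\|\Pi v'\|>3\epsilon$, and we use Maurey's sampling argument \cite{Maurey}.
Form $\tilde v$ by keeping each entry of $v'$ independently with probability $1/\ln N$ and multiplying it by $\ln N$. Then
\[
\E\|\Pi(\tilde v-v')\|^2\le\ln N\sum_{i\notin H}v_i^2\,\Pi_{ii}\le1/\ln N .
\]
Hence some outcome has at most $3k/\ln N$ nonzero entries and $\|\Pi(\tilde v-v')\|^2\le3/\ln N$.
For this outcome the unit vector $a=\Pi\tilde v/\|\Pi\tilde v\|$ satisfies $a\cdot v'\ge2\epsilon$.
Take $T=\{i:|a_i|>\epsilon/\sqrt{k'}\}$, which has at most $k/\epsilon^2$ elements.
The indices outside $T$ contribute at most $\epsilon$ to $a\cdot v'$, so $\|v_T\|\ge\epsilon$.

This list is determined by the subspace and by $\tilde v$, for which there are at most $(2N+1)^{3k/\ln N}=e^{O(k)}$ possibilities.
Altogether we have $e^{O(k)}$ lists, each of length at most $N^{\lambda+o(1)}$.
Let $\mathcal P(E,c)$ consist of all patterns of size $k_0$ supported in one of them.
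There are at most $e^{O(k)}(2eN^{\lambda+o(1)}/k_0)^{k_0}$ of these, as required.
\end{proof}

\paragraph{Macroscopic analysis.}
We now show that, until a list of length $N^\lambda$ is within reach, no part of the signal is learned faster than at the mean field rate.

\begin{proposition}
Let $\alpha J/2<1-\lambda$ and $\kappa=1-\theta-\alpha J/2$.
Let $W$ be the final state of a deterministic algorithm with $pM\le N^{\mu+o(1)}$, and let $\pi_W$ be the posterior given $W$.
For every $\delta>0$, w.h.p.
\begin{equation}
\pi_W(x\supset d)\le N^{-\kappa|d|+\delta k}\qquad\text{for all }d\subset x^0. \label{spread}
\end{equation}
\end{proposition}

The proof lets a helper who knows $x^0$ watch the run.
Whenever Lemma \ref{dict} fails to control the remainder, the helper names the piece responsible and moves it into the core.
Naming a piece costs $(\lambda-\theta)\ln N$ nats per entry, whereas the mean field factor leaves $\kappa\ln N$ nats per entry undetermined.
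Since $\kappa>\lambda-\theta$, the helper can intervene only rarely, however many passes are made.
The successive fixing of coordinates is in the spirit of lifting theorems in communication complexity \cite{GPW}.

\begin{proof}
{\em Constants.}
For $0<\beta_1\le1/2$, let $\bar F=F(\beta_1)$ in model (A) and $\bar F=1/(1-\beta_1)$ in model (B). Put
\[
\kappa'=1-\theta-\alpha\bar F/2,\qquad\eta=\kappa'-(\lambda-\theta).
\]
Since $\bar F\downarrow J$ as $\beta_1\to0$, we can fix $\beta_1$ so that $\eta>0$ and $\beta_1+\kappa-\kappa'<\delta/2$.
Then fix $\tau\le\beta_1$ with $6\alpha\tau<\min\{\eta\beta_1,\delta\}/2$.
The constant $R=\lfloor32\beta_1/\tau\rfloor$ satisfies $\beta_1k/2\le Rk_0\le\beta_1k$.

{\em The transcript.}
A subscript $j$ on $L$, $\Gamma$ or $\Psi$ refers to block $j$.
On signals $x\supset c$, the function $\ln\Gamma_j^c(x)$ is affine in $x$.
The {\em report} of block $j$ for $c$ consists of the $N+1$ coefficients of this function, rounded to multiples of $1/N$.
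It is replaced by an overflow symbol if some coefficient exceeds $N^3$ in absolute value.
A report takes $O(N\ln N)$ bits.
Barring overflow, it determines $\Gamma_j^c(x)$ within a factor $e$ for all $x\supset c$.

The run consists of $pK$ turns, in each of which one block is read.
We build a transcript, starting from the core $c=0$.
At any moment, $E_j$ denotes the set of values of block $j$ that would have produced all its entries so far, given the entries preceding them.
A turn of block $j$ proceeds as follows.
\begin{enumerate}
\item Block $j$ writes the memory state reached at its end.
\item It writes its report for the current core $c$, unless it has done so before. We set $c_j=c$.
\item If $Q(E_j)\ge e^{-B}$ and $x^0-c$ contains a member of $\mathcal P(E_j,c)$, the helper writes the first such member and adds it to $c$, and we return to step 2. Otherwise the turn ends.
\end{enumerate}
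Steps 2 and 3 do not affect the algorithm.
The transcript is {\em marked} with a pattern $c^*$ in two cases.
\begin{itemize}
\item[(i)] The helper adds an $R$th piece. We then stop at once and set $c^*=c$.
\item[(ii)] The run finishes with fewer pieces, and some $d\subset x^0$ violates (\ref{spread}). The helper then writes the first such $d$, and $c^*$ is the union of $c$ and $d$.
\end{itemize}
It suffices to show that marked transcripts have probability $o(1)$.
A marked transcript determines a {\em schedule}, which consists of $c^*$, the set of blocks that have reported, and their latest cores $c_j$.
The successive cores are nested inside $c^*\subset x^0$.
For a given $x^0$ there are thus at most $(R+2)^{k+K}=e^{O(k)}$ schedules.
Products over $j$ below run over the blocks that have reported.

{\em Typical data.}
Let $\mathcal T$ be the event that the following two conditions hold.
\begin{itemize}
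\item[(T1)] All entries of $\Phi$ are at most $N$ in absolute value. For every block $j$ and every core $c\subset x^0$, each of $\ln L_j(x^0)$, $|\ln L_j(c)|$, $\sum_t(\gamma^t)^2$ and $|\sum_t\gamma^t\Phi^t\cdot(x^0-c)|$ is at most $D/4$, where the sums run over the block.
\item[(T2)] Every schedule satisfies
\begin{equation}
\sum_{x\supset c^*}\pi(x)\prod_j\Gamma_j^{c_j}(x)\le N^{-\kappa'|c^*|}e^{3\tau n}. \label{T2}
\end{equation}
\end{itemize}
Condition (T1) holds w.h.p.\ if $D_0$ is large.
For its first quantity, use Markov's inequality with $\E L_j(x^0)\le\Lambda^b=e^{O(k)}$.
For the others, use Lemma \ref{one}(b), $b=O(k)$ and a union bound over at most $K2^k$ choices.
Under (T1) no report overflows, $\Psi_j^c(x^0)\le e^D$ for all $j$ and all cores $c\subset x^0$, and $L(x^0)\le e^{KD}$.

For (T2), fix $x^0$ and a schedule.
Condition on the outputs and on the columns in the true support.
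The conditional mean of $\prod_j\Gamma_j^{c_j}(x)$ is then $\prod_j\Gamma_j^{c_j}(d)$, where $d\supset c^*$ is the restriction of $x$ to the true support.
For fixed $d$, the logarithm of the latter product is, unconditionally, a sum of at most $n$ independent terms covered by Lemma \ref{one}(b).
By Lemma \ref{one}(a), a term with core $c$ and $\beta=\|c\|^2\le\beta_1$ has mean
\[
I(\beta)+F(\beta)\Big((x^0-c)\cdot(d-c)-\tfrac12\|d-c\|^2\Big)\le\tfrac12\bar F\big(\beta+\|d-c\|^2\big)=\frac{\bar F|d|}{2k}.
\]
Hence w.h.p.\ $\prod_j\Gamma_j^{c_j}(d)\le N^{\alpha\bar F|d|/2}e^{\tau n}$ for all schedules and all of the at most $3^k$ patterns $d$.
By (\ref{prior}) and $\kappa'>0$, the conditional mean of the left side of (\ref{T2}) is then at most $N^{-\kappa'|c^*|}e^{2\tau n}$.
Markov's inequality and a union bound over the schedules show that (T2) holds w.h.p.

{\em The probability of one transcript.}
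Fix a marked transcript $\omega$, let $E_1,\dots,E_K$ be its final sets, and let $Q(\omega)=\prod_jQ(E_j)$.
Given $x^0=x$, the transcript equals $\omega$ exactly when every block lies in its set and $x$ is consistent with the helper's entries and silences.
The latter condition involves only $x$ and $\omega$.

A transcript contains at most $pK$ memory states, $K(R+1)$ reports and $R+1$ patterns, so there are $e^{o(B)}$ transcripts.
Also $\Pr(\omega,\mathcal T)\le e^{KD}Q(\omega)$, and $KD=o(B)$.
The transcripts with $Q(\omega)<e^{-B}$ therefore contribute $o(1)$, and we discard them.

For any other $\omega$, the condition $Q(E_j)\ge e^{-B}$ held throughout the run.
The set $E_j$ and the core $c_j$ change only during turns of block $j$.
So every consistent $x$ satisfies (\ref{good}) for $(E_j,c_j)$, except possibly for the block whose turn was cut short in case (i).
For that block we use $\bar\Psi\le e^D$.
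Let $\hat\Gamma_j(x)$ be the value of $\Gamma_j^{c_j}(x)$ computed from the report.
The blocks are independent given $x$, and $L_j=\Gamma_j^{c_j}\Psi_j^{c_j}$, so
\[
\Pr(x^0=x,\ \omega,\ \mathcal T)\le\pi(x)\prod_j\Big(e\,\hat\Gamma_j(x)\,\E_Q\big[\mathbf 1_{E_j}\bar\Psi_j^{c_j}(x)\big]\Big)
\le e^{K+D+2\tau bK}\,Q(\omega)\,\pi(x)\prod_j\hat\Gamma_j(x).
\]
If $\omega$ occurs together with $\mathcal T$ at all, then (\ref{T2}) holds for some data that produce its reports.
It therefore holds for the $\hat\Gamma_j$ up to a factor $e^K$.
Summing over $x\supset c^*$ gives
\begin{equation}
\Pr(\omega,\mathcal T)\le Q(\omega)\,N^{-\kappa'|c^*|}\,e^{6\tau n}. \label{single}
\end{equation}

{\em Counting.}
Describe each piece by the number of its turn and its index in the current dictionary.
This leaves at most $pK\Delta$ choices per piece.
In case (ii), describe $d$ by its size $s$ and its index among the patterns of that size that violate the inequality in (\ref{spread}).
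There are at most $2^kN^{\kappa s-\delta k}$ such patterns, because $\sum_{|d|=s}\pi_W(x\supset d)=\binom ks$.

Two different marked transcripts with the same description must first differ at an entry written by a block.
Their product sets $E_1\times\dots\times E_K$ are then disjoint.
Hence $\sum_\omega Q(\omega)\le1$ for each description.
By (\ref{single}), case (i) contributes at most
\[
(pK\Delta)^RN^{-\kappa'Rk_0}e^{6\tau n}\le N^{(-\eta\beta_1/2+6\alpha\tau+o(1))k}\to0 .
\]
In case (ii) we have $|c^*|\ge s$, so it contributes at most
\[
\sum_{s\le k}R\,(pK\Delta)^R\,2^kN^{\kappa s-\delta k}N^{-\kappa's}e^{6\tau n}\le N^{(\beta_1+\kappa-\kappa'+6\alpha\tau-\delta+o(1))k}\to0. \qedhere
\]
\end{proof}

It remains to turn (\ref{spread}) into a bound on the error, allowing further measurements to be stored in full.
We use a conditional second moment argument, as in \cite{RXZ}.

\begin{lemma}\label{finish}
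Suppose that an observation $W$ satisfies (\ref{spread}) w.h.p., for some $\kappa>0$ and every $\delta>0$.
Take $\alpha'k\ln N+O(1)$ further measurements, independent of $W$ given $x^0$, in model (A) with $\alpha'C<\kappa$.
Alternatively, take none, in either model.
Then every estimate based on $W$ and these measurements has $\mse\ge1-o(1)$.
\end{lemma}

\begin{proof}
Let $x'$ be a draw from the posterior given all these observations.
Since $\mse\ge1-\E[x^0\cdot x']$, it suffices to show that $\Pr(x^0\cdot x'\ge\epsilon)\to0$ for each $\epsilon>0$.
Let $L$ refer to the new measurements. If there are none, read $L=1$ and $\alpha'C=0$.
Put $Z=\sum_x\pi_W(x)L(x)$.
Given $W$, the joint density of $(x^0,x')=(x,x')$ and the new data, with respect to counting measure and $Q$, is $\pi_W(x)\pi_W(x')L(x)L(x')/Z$.

Three events hold w.h.p., and we restrict to them.
First, $Z\ge e^{-k}$, because $Z$ is the density of the new data.
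Second, both $x$ and $x'$ have property (\ref{spread}), because they have the same joint law with $W$.
Third, $L(c)\le N^{\alpha'C|c|+\delta k}$ for all $c\subset x$, by (\ref{conc}) and Lemma \ref{one}(a).

Let $c$ and $d$ be the restrictions of $x$ and $x'$ to their common support.
Under $Q$, given the outputs and the common columns, $L(x)$ and $L(x')$ are independent with means $L(c)$ and $L(d)$.
Since $\E_QL(d)=1$, the $Q$-expectation of $L(x)L(x')$ on the third event is at most $N^{\alpha'C|d|+\delta k}$.
For each $x$ there are at most $3^k$ patterns $d$.
The admissible $x'$ that give a particular $d$ have $\pi_W$-mass at most $N^{-\kappa|d|+\delta k}$.
Finally, $x\cdot x'\ge\epsilon$ forces $|d|\ge\epsilon k$.
The probability in question is thus at most
\[
o(1)+(3e)^kN^{-(\kappa-\alpha'C)\epsilon k+2\delta k},
\]
which tends to zero for small $\delta$.
\end{proof}

The negative halves of the theorem now follow.
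By fixing its random choices, we may assume that the algorithm is deterministic.
If $\alpha<2(1-\lambda)/J$, apply the proposition, and then Lemma \ref{finish} with no further measurements.
If $\alpha<(1-\theta)/C$, apply Lemma \ref{finish} with $W$ constant and $\kappa=1-\theta$, using (\ref{prior}).
This proves part 2.
It also proves part 1 in model (B), or when $\lambda=1$, or when $\alpha<2(1-\lambda)/J$.

In the remaining case there is one pass, $\lambda<1$, and $2(1-\lambda)/J\le\alpha<\alpha_1$.
Choose $\alpha_0$ slightly below $2(1-\lambda)/J$, so that $(\alpha-\alpha_0)C<\lambda-\theta$.
Let $W$ be the state after $\lfloor\alpha_0k\ln N\rfloor$ measurements.
The proposition gives (\ref{spread}) with $\kappa=1-\theta-\alpha_0J/2>\lambda-\theta$.
The estimate depends only on $W$ and the later measurements, so Lemma \ref{finish} applies with $\alpha'=\alpha-\alpha_0$.
This completes the proof of the theorem. \qed

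\paragraph{Examples.}
We evaluate (\ref{main}) for the two scenarios examined in \cite{RKI}.
All numbers of measurements are given up to $o(k\ln N)$.

For standard CS with vanishing noise, the two thresholds coincide, and for $M=N^{\mu+o(1)}$ they correspond to
\[
n=\begin{cases}2k\ln(N/k), & N\le M\le k^2,\\[2pt] 2k\ln(Nk/M), & \max\{N,k^2\}\le M\le Nk.\end{cases}
\]
Thus memory beyond $N^{1+o(1)}$ buys nothing until it reaches $k^2$.
After that, each factor $N^\epsilon$ saves $2\epsilon k\ln N$ measurements.

For $\theta>1/2$, an algorithm with $N^{1+o(1)}$ bits that beats the $\ell_1$ threshold by any constant factor must make more than $N^{2\theta-1}$ passes.
This covers message passing, iterative thresholding and gradient methods run with $N^{o(1)}$-bit arithmetic.
For $\theta<1/2$, nearly linear memory already allows recovery below the $\ell_1$ threshold, at $n=2k\ln k$.

For standard CS with fixed noise variance $\sigma^2$, we have $J=1/(1+\sigma^2)$ and $C=\frac12\ln(1+\sigma^{-2})$.
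For $\mu\le2\theta$, the online threshold exceeds the offline one by the factor
\[
2C/J=(1+\sigma^2)\ln(1+\sigma^{-2})>1 .
\]
With one pass, some gap remains for every $\mu<1+\theta$.
This complements the finding of \cite{RKI} that noise closes the gap in the limit of abundant data. At the recovery threshold, noise does not close it.

For noiseless 1-bit CS, $P(y|u)$ is the indicator of a half-line, so (A) holds with $J=2/\pi$, $C=\ln2$ and $\Lambda=2$. Here $\pi$ denotes the number, and
\[
\alpha_1=\pi(1-\lambda)+\frac{\lambda-\theta}{\ln2},\qquad
\alpha_2=\max\Big\{\pi(1-\lambda),\ \frac{1-\theta}{\ln2}\Big\}.
\]
A one-pass algorithm reaches the offline threshold only if its memory has the same exponent as the size of the whole measurement matrix.
Two passes with nearly linear memory reach it exactly when $\theta\le1/(1+\pi\ln2)=0.3147\ldots$.
Noisy 1-bit, logistic and finitely quantized measurements also satisfy (A).

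\paragraph{Summary and discussion.}
For polynomially sparse signals, the gap between online and offline CS is a property of the memory and does not depend on the choice of algorithm.
Its size is given by (\ref{main}).
In one pass, a measurement is worth $J/2$ nats until the candidate columns fit in memory, and $C$ nats afterwards.
A second pass recovers the difference on the early measurements, and further passes within the same budget add nothing.
The proof turns the mean field approximation into an exact factorization, whose remainder can be exploited only by learning part of the support.

The result has several limits.
Memory is resolved only up to factors $N^{o(1)}$, and sublinear memory is not treated.
For $\lambda>\theta$ the matching algorithms respect the memory bound but search exhaustively, so that part of the curve is not claimed to be attainable in polynomial time.
The lower bounds apply to any algorithm that must recover all $k$-sparse vectors, but we have shown them to be tight only for entries of equal magnitude.
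With a spread of magnitudes, as in the Bernoulli--Gaussian prior, different entries become candidates at different times.
The exact curve for such priors remains open, as does its extension to non-Gaussian measurement vectors and to models that are not log-concave.

\end{document}
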